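\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\a{\mathfrak{a}}
\def\g{\mathfrak{g}}
\def\k{\mathfrak{k}}
\def\n{\mathfrak{n}}
\def\p{\mathfrak{p}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\N{{\bf N}}
\def\E{{\bf E}}
\def\M{\mathcal{M}}
\def\RR{\mathcal{R}}
\def\ch{\overline{\a^+}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
A LOWER BOUND WITH OPTIMAL CONSTANT FOR SPHERICAL FUNCTIONS ON FLAT SYMMETRIC SPACES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the spherical functions $\psi_\lambda(X)$ of the flat symmetric space attached to any noncompact real semisimple Lie group, for real $\lambda$ and $X$ in the closed Weyl chamber. We bound them from below by $e^{\langle\lambda,X\rangle}$ times an explicit product over the roots, of Gindikin--Karpelevich type. The inequality holds with constant $1$ and is asymptotically an equality on every ray, regular or singular.

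For complex groups, the bound is exact up to a factor $13^\gamma$, where $\gamma$ is the number of positive roots. In complex type $A$, we show that every product over the roots loses a factor exponential in $\gamma$. In the complex case, we deduce bounds for the heat, Poisson and Newton kernels and for the Dyson Brownian Motion.
\end{abstract}

\section{Introduction and notations}

Graczyk and Sawyer \cite{GS1} expressed the basic kernels of a flat complex symmetric space as alternating sums over the Weyl group and derived their asymptotics. In particular, they found the behavior of $\psi_\lambda(tX)$ as $t\to\infty$ for singular $\lambda$ and $X$, outside type $E$. Such a formula gives no information at a fixed point, and it changes form whenever $\lambda$ or $X$ reaches a wall.

Our aim is to determine how far these asymptotics can be turned into inequalities valid everywhere. For every complex semisimple group and all $\lambda,X\in\ch$, we prove that
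\begin{equation}\label{intro}
1\ \le\ \psi_\lambda(X)\,e^{-\langle\lambda,X\rangle}\prod_{\alpha>0}\Big(1+\frac{2\,\alpha(\lambda)\,\alpha(X)}{\alpha(\rho)}\Big)\ \le\ 13^\gamma .
\end{equation}
The middle term tends to $1$ along every ray $tX$. A single lower bound is therefore exact in all the regimes of \cite{GS1} at once.

Our main result (Theorems \ref{main} and \ref{rays}) is that an explicit lower bound with these properties exists for \emph{every} real semisimple group, where in general there is no alternating sum formula. It covers, for example, the Harish-Chandra--Itzykson--Zuber integral over the orthogonal group. In the opposite direction, Theorem \ref{nogo} shows that no product over the roots can avoid the exponential factor in \eqref{intro}.

Let us compare with earlier work. The estimate \eqref{intro}, with unspecified constants, was conjectured in \cite{GS2} and proved there in type $A$; see \cite{GS3} for type $A$ with other multiplicities. Dihedral systems are studied in \cite{St,AT}, also with unspecified constants. For general root systems, Langen \cite{La} gives upper bounds whose constants depend on a regular $\lambda$, and Li and Zhang \cite{LZ} give rootwise upper bounds for Weyl alternants with constants depending on the root system. Explicit inequalities for $\det(e^{x_iy_j})$, which is the complex case of type $A$, are considered in \cite{Fl,Le}. Asymptotics along rays belong to the classical theory of \cite{DKV,BC}. The point here is a global inequality which attains them. We do not treat Dunkl multiplicities that do not come from a group.

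We now fix the notations. Let $G=KAN$ be a connected noncompact real semisimple Lie group with finite center, with Cartan decomposition $\g=\k\oplus\p$ and Killing form $\langle\cdot,\cdot\rangle$. We write $g\in\kappa(g)\,e^{H(g)}N$, denote by $M$ the centralizer of $\a$ in $K$, and identify $\a$ with its dual. The spherical functions of the flat space $\p$ are
\[
\psi_\lambda(X)=\int_K e^{\langle\lambda,\Ad(k)X\rangle}\,dk,\qquad \lambda,X\in\a,
\]
where $dk$ has mass $1$. Let $\Sigma$ be the restricted root system, $W$ its Weyl group, $\Sigma_0^+$ the set of indivisible positive roots and $\gamma=|\Sigma_0^+|$. For $\alpha\in\Sigma_0^+$, let $[\alpha]=\{\alpha,2\alpha\}\cap\Sigma$. Let $k_\beta=\frac12\dim\g_\beta$, which is $0$ if $\beta\neq0$ is not a root. We put $\rho=\sum_{\beta>0}k_\beta\,\beta$, $\beta^\vee=2\beta/|\beta|^2$ and
\[
h_\beta=\tfrac12\,\rho(\beta^\vee)+\tfrac12\,k_{\beta/2},\qquad u_\beta=\lambda(\beta^\vee)\,\beta(X).
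\]
In the complex case, $\Sigma$ is reduced, $k_\alpha=1$, and $h_\alpha$ is the height of $\alpha^\vee$.

In Section \ref{lower}, we prove the lower bound. We factor the Haar measure along the roots, taken in the order of the slopes $\alpha(\lambda)/\alpha(X)$, and reduce the problem to an inequality in Euclidean geometry. In Section \ref{asymp}, we show that the bound is attained on every ray. Section \ref{upper} contains the upper bound and the obstruction to improving it. Section \ref{appl} gives the applications to the kernels.

\section{A lower bound on flat symmetric spaces}\label{lower}

\subsection{Definitions}

Let $B$ be the Beta function and $\Psi=\Gamma'/\Gamma$. For $\alpha\in\Sigma_0^+$ and $u\ge0$, put $z_\beta=h_\beta+u$ and
\begin{align}
\ell_\alpha(u)&=e^{u\,\eta_\alpha(u)}\prod_{\beta\in[\alpha]}\frac{B(z_\beta,k_\beta)}{B(h_\beta,k_\beta)},\label{ell}\\
\eta_\alpha(u)&=\sum_{\beta\in[\alpha]}\big(\Psi(z_\beta+k_\beta)-\Psi(z_\beta)\big)+1-\prod_{\beta\in[\alpha]}\Big(1+\frac{k_\beta}{z_\beta}\Big).\nonumber
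\end{align}
Then $\ell_\alpha(0)=1$. Moreover $\eta_\alpha(u)=O(u^{-2})$, so the exponential factor in \eqref{ell} tends to $1$ as $u\to\infty$. In the complex case, $\eta_\alpha=0$ and $\ell_\alpha(u)=h_\alpha/(h_\alpha+u)$. We study the ratio
\[
\RR(\lambda,X)=\frac{\psi_\lambda(X)}{e^{\langle\lambda,X\rangle}\prod_{\alpha\in\Sigma_0^+}\ell_\alpha(u_\alpha)},\qquad\lambda,X\in\ch,
\]
which is the middle term of \eqref{intro} when $G$ is complex.

For $\alpha\in\Sigma_0^+$, let $\bar N_\alpha=\exp(\g_{-\alpha}+\g_{-2\alpha})$. Write $\bar n=\exp(Z_1+Z_2)$ with $Z_i\in\g_{-i\alpha}$. Then $\kappa(\bar n)$ centralizes $\ker\alpha$, and by \cite[Chap.~IX, Theorem 3.8]{H1},
\begin{equation}\label{Iwa}
H(\bar n)=\tfrac14\log\big((1+x)^2+y\big)\,\alpha^\vee,
\end{equation}
where $x$ and $y$ are fixed positive multiples of $|Z_1|^2$ and $|Z_2|^2$. Let $\mu_\alpha$ be the probability measure on $\bar N_\alpha$ proportional to
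\[
\big((1+x)^2+y\big)^{-(h_\alpha+k_\alpha+2k_{2\alpha})/2}\,dZ_1\,dZ_2,
\qquad\hbox{and let}\qquad v(\bar n)=\frac{1+x}{(1+x)^2+y}.
\]

\begin{lemma}\label{rankone}~
\begin{itemize}
\item[(i)] Under $\mu_\alpha$, we have $v=\prod_{\beta\in[\alpha]}v_\beta$, where the $v_\beta$ are independent with laws ${\rm Beta}(h_\beta,k_\beta)$.
\item[(ii)] For $V,Y\in\a$, we have $\langle V,\Ad(\kappa(\bar n))Y\rangle=\langle V,Y\rangle-(1-v(\bar n))\,\langle V,\alpha^\vee\rangle\,\alpha(Y)$.
\item[(iii)] Let $\mu'$ be a probability measure on $\bar N_\alpha$ whose density depends only on $(x,y)$, and let $m=1-\int v\,d\mu'$. Then, for $Y\in\a$,
\[
\int\Ad(\kappa(\bar n))Y\,d\mu'(\bar n)=Y-m\,\alpha(Y)\,\alpha^\vee .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use polar coordinates and put $x_\alpha=x$, $x_{2\alpha}=y/(1+x)^2$. Since $h_{2\alpha}=(h_\alpha+k_\alpha)/2$, the joint density of these variables is proportional to $\prod_{\beta\in[\alpha]}x_\beta^{k_\beta-1}(1+x_\beta)^{-h_\beta-k_\beta}$. Take $v_\beta=1/(1+x_\beta)$.

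(ii) For $V\in\g$, we have $H(e^{\tau V}\bar n)=H(e^{\tau\Ad(\kappa(\bar n))^{-1}V})+H(\bar n)$. As $\k+\n$ is orthogonal to $\a$, it follows that
\begin{equation}\label{der}
\langle V,\Ad(\kappa(\bar n))Y\rangle=\frac{d}{d\tau}\Big|_{\tau=0}\langle Y,H(e^{\tau V}\bar n)\rangle .
\end{equation}
If $V\in\a$, then $H(e^{\tau V}\bar n)=\tau V+H(e^{\tau V}\bar ne^{-\tau V})$. The conjugation multiplies $x$ by $e^{-2\tau\alpha(V)}$ and $y$ by $e^{-4\tau\alpha(V)}$. Differentiating \eqref{Iwa} gives (ii).

(iii) The integral lies in $\p$ and centralizes $\ker\alpha$. By (ii), it suffices to show that it is orthogonal to $\g_{-\alpha}+\g_{-2\alpha}$. For $V$ in this space,
\[
e^{\tau V}\bar n=\exp\big(Z_1+Z_2+\tau V+\tfrac\tau2[V,Z_1]\big).
\]
By \eqref{Iwa}, the derivative \eqref{der} is odd in $Z_1$ when $V\in\g_{-\alpha}$, and odd in $Z_2$ when $V\in\g_{-2\alpha}$. In both cases its mean is zero.
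\end{proof}

\subsection{The method of ordered reflections}

Let $w_0=\sigma_1\cdots\sigma_\gamma$ be a reduced expression of the longest element of $W$, where $\sigma_j$ is the reflection in a simple root $\alpha_j$. The roots $\beta_j=\sigma_\gamma\cdots\sigma_{j+1}\alpha_j$ enumerate $\Sigma_0^+$. We call such an enumeration \emph{admissible}.

The next statement is the factorization of Gindikin--Karpelevich and Schiffmann \cite{GK,Sc}, written on $K/M$. For complex groups it corresponds to the coordinates of Lu \cite{Lu}.

\begin{prop}\label{factor}
For an admissible enumeration, the map
\[
\Phi:\prod_{j}\bar N_{\beta_j}\to K/M,\qquad\Phi(\bar n_1,\dots,\bar n_\gamma)=\kappa(\bar n_1)\cdots\kappa(\bar n_\gamma)\,M,
\]
is injective and carries $\bigotimes_j\mu_{\beta_j}$ to the invariant probability measure.
\end{prop}

\begin{proof}
Let $\mathcal F_\nu$ be the space of continuous functions on $G$ such that $f(gme^Yn)=e^{-\langle\nu+\rho,Y\rangle}f(g)$ for $m\in M$, $Y\in\a$, $n\in N$. For a representative $\dot w\in K$ of $w\in W$, put
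\[
A(\dot w)f(g)=\int_{\bar N\cap\dot w^{-1}N\dot w}f(g\dot w\bar n)\,d\bar n ,
\]
where $\bar N$ is opposite to $N$. We use the following facts (\cite{Sc}, \cite[Chap.~VII]{Kn}). The integral converges and maps $\mathcal F_\nu$ to $\mathcal F_{w\nu}$ if $\langle\nu,\beta\rangle>0$ for all $\beta>0$ with $w\beta<0$. For $\dot w_0=\dot\sigma_1\cdots\dot\sigma_\gamma$, the operator $A(\dot w_0)$ on $\mathcal F_\rho$ is a positive multiple of $A(\dot\sigma_1)\cdots A(\dot\sigma_\gamma)$. Finally, for $f\in\mathcal F_\rho$, the number $A(\dot w_0)f(e)$ is a fixed positive multiple of $\int_Kf\,dk$ \cite[Chap.~I, Theorem 5.20]{H2}.

In this product, $A(\dot\sigma_j)$ acts on $\mathcal F_{\nu_j}$ with $\nu_j=\sigma_{j+1}\cdots\sigma_\gamma\rho$. We have $\frac12\nu_j(\alpha_j^\vee)=h_{\beta_j}$ and $\frac12\rho(\alpha_j^\vee)=k_{\alpha_j}+2k_{2\alpha_j}$. Let $c_j=\dot\sigma_{j+1}\cdots\dot\sigma_\gamma$. Conjugation by $c_j$ carries the rank one subgroup of $\beta_j$, with its Iwasawa decomposition, to that of $\alpha_j$. Hence, by \eqref{Iwa},
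\[
A(\dot\sigma_j)f(k)={\rm const}\int f(k\,g_j)\,d\mu_{\beta_j}(\bar n_j),\qquad g_j=\dot\sigma_j\,c_j\,\kappa(\bar n_j)\,c_j^{-1}.
\]
Since $g_1\cdots g_\gamma=\dot w_0\,\kappa(\bar n_1)\cdots\kappa(\bar n_\gamma)$, the statement on measures follows. The constant is determined by taking $f=1$ on $K$.

Let $P=MAN$. As $\bar n_j$ varies, $g_j$ runs once through a set of representatives of $P\dot\sigma_jP/P$. The word is reduced, so by the Bruhat decomposition $g_1\cdots g_\gamma$ runs once through a set of representatives of $P\dot w_0P/P$. Thus $\Phi$ is injective.
\end{proof}

The enumeration may depend on $\lambda$ and $X$. We use a standard construction of reflection orders (cf.\ \cite{Dy}).

\begin{lemma}\label{order}
Let $\lambda,X\in\a^+$, and suppose that the slopes $\alpha(\lambda)/\alpha(X)$, $\alpha\in\Sigma_0^+$, are distinct. Then the enumeration $\beta_1,\dots,\beta_\gamma$ by increasing slope is admissible.
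\end{lemma}

\begin{proof}
As $\tau$ decreases from $+\infty$ to $0$, the point $\tau X-\lambda$ moves from $\a^+$ to $-\a^+$. It crosses each wall once, in the order $\beta_\gamma,\dots,\beta_1$. The chambers met form a minimal gallery $\a^+,\ \sigma_\gamma\a^+,\ \dots,\ \sigma_\gamma\cdots\sigma_1\a^+$, whose walls are those of the roots $\sigma_\gamma\cdots\sigma_{j+1}\alpha_j$.
\end{proof}

The following inequality is the reason for this choice. It separates the contributions of the roots, although the corresponding operators do not commute.

\begin{lemma}\label{key}
Let $\lambda,X,\xi_1,\dots,\xi_\gamma$ be vectors of a Euclidean space, with $|\xi_j|^2=2$. Suppose that $a_j=\langle\lambda,\xi_j\rangle$ and $b_j=\langle X,\xi_j\rangle$ are positive and that $r_j=a_j/b_j$ is nondecreasing in $j$. For $m_j\in(0,1)$, let $R_jY=Y-m_j\langle\xi_j,Y\rangle\,\xi_j$. Then
\[
\langle\lambda,R_1\cdots R_\gamma X\rangle\ \ge\ \langle\lambda,X\rangle-\sum_{j=1}^\gamma a_j\,b_j\,\frac{m_j}{1-m_j}.
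\]
\end{lemma}

\begin{proof}
Put $D_j=X-R_{j+1}\cdots R_\gamma X$, so that $D_\gamma=0$, and put $q_j=(1-m_j)/m_j$. We have $D_{j-1}=D_j+t_j\xi_j$, where $t_j=m_j(b_j-\langle\xi_j,D_j\rangle)$. The quantity to bound is $S=\langle\lambda,D_0\rangle=\sum_ja_jt_j$. Now
\[
|D_{j-1}|^2-|D_j|^2=2t_j\Big(b_j-\frac{t_j}{m_j}\Big)+2t_j^2=2\,(b_jt_j-q_jt_j^2).
\]
Multiplying by $r_j$ and summing by parts, we get
\[
2\Big(S-\sum_jr_jq_jt_j^2\Big)=r_1|D_0|^2+\sum_{j=1}^{\gamma-1}(r_{j+1}-r_j)\,|D_j|^2\ \ge\ 0 .
\]
Therefore
\[
S\le\sum_j\big(2a_jt_j-r_jq_jt_j^2\big)\le\sum_j\frac{a_j^2}{r_jq_j}=\sum_j\frac{a_jb_j}{q_j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
For every $G$ as above and all $\lambda,X\in\ch$,
\[
\psi_\lambda(X)\ \ge\ e^{\langle\lambda,X\rangle}\prod_{\alpha\in\Sigma_0^+}\ell_\alpha\big(\lambda(\alpha^\vee)\,\alpha(X)\big).
\]
\end{theorem}

\begin{proof}
By continuity, we may assume the hypotheses of Lemma \ref{order}. Enumerate the roots by increasing slope, and write $u_j=u_{\beta_j}$ and $v_j=v(\bar n_j)$. Define probability measures $\mu_j'=C_j^{-1}v_j^{u_j}\mu_{\beta_j}$, and let $\E'$ be the expectation under their product.

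For $\beta\in[\beta_j]$, put $z_\beta=h_\beta+u_j$. By Lemma \ref{rankone}(i), under $\mu_j'$ the factors of $v_j$ are independent with laws ${\rm Beta}(z_\beta,k_\beta)$. With $m_j=1-\E'v_j$, this gives
\begin{gather*}
C_j=\prod_{\beta\in[\beta_j]}\frac{B(z_\beta,k_\beta)}{B(h_\beta,k_\beta)},\qquad
\frac{m_j}{1-m_j}=\prod_{\beta\in[\beta_j]}\Big(1+\frac{k_\beta}{z_\beta}\Big)-1,\\
-\E'\log v_j=\sum_{\beta\in[\beta_j]}\big(\Psi(z_\beta+k_\beta)-\Psi(z_\beta)\big).
\end{gather*}
Let $k=\kappa(\bar n_1)\cdots\kappa(\bar n_\gamma)$. By Proposition \ref{factor} and Jensen's inequality,
\begin{align*}
\psi_\lambda(X)&=\Big(\prod_jC_j\Big)\,\E'\exp\Big(\langle\lambda,\Ad(k)X\rangle-\sum_ju_j\log v_j\Big)\\
&\ge\Big(\prod_jC_j\Big)\exp\Big(\langle\lambda,\E'\Ad(k)X\rangle-\sum_ju_j\,\E'\log v_j\Big).
\end{align*}
By independence and Lemma \ref{rankone}(iii), $\E'\Ad(k)X=R_1\cdots R_\gamma X$, where $R_j$ is as in Lemma \ref{key} with $\xi_j=\sqrt2\,\beta_j/|\beta_j|$. Here $a_jb_j=u_j$. By that lemma, the last exponent is at least $\langle\lambda,X\rangle+\sum_ju_j\,\eta_{\beta_j}(u_j)$.
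\end{proof}

\begin{cor}\label{gamma}
If $\Sigma$ is reduced and all multiplicities are $1$ or $2$, then for $\lambda,X\in\ch$,
\[
\psi_\lambda(X)\ge e^{\langle\lambda,X\rangle}\prod_{\alpha>0}\frac{\Gamma(h_\alpha+k_\alpha)\,\Gamma(h_\alpha+u_\alpha)}{\Gamma(h_\alpha)\,\Gamma(h_\alpha+k_\alpha+u_\alpha)}.
\]
In particular, for real diagonal matrices $\lambda$, $X$ with nonincreasing entries, and with $u_{ij}=(\lambda_i-\lambda_j)(x_i-x_j)$,
\[
\int_{{\bf O}(n)}e^{\tr(\lambda kXk^{-1})}\,dk\ \ge\ e^{\sum_i\lambda_ix_i}\prod_{i<j}\frac{\Gamma(\frac{j-i+1}2)\,\Gamma(\frac{j-i}2+u_{ij})}{\Gamma(\frac{j-i}2)\,\Gamma(\frac{j-i+1}2+u_{ij})}.
\]
\end{cor}

\begin{proof}
The function $k\mapsto\Psi(z+k)-\Psi(z)-k/z$ is concave and vanishes at $0$ and $1$. Hence $\eta_\alpha\ge0$.
\end{proof}

\section{Asymptotic behavior along singular rays}\label{asymp}

We give $K$ the bi-invariant metric defined by $-\langle\cdot,\cdot\rangle$, and put $\k_\beta=\k\cap(\g_\beta+\g_{-\beta})$. For $Y\in\ch$, let $K_Y$ be the centralizer of $Y$ in $K$. It is generated by $M$ and the $\exp\k_\beta$ with $\beta(Y)=0$. In particular, $K_\lambda\cap K_X=K_{\lambda+X}$ for $\lambda,X\in\ch$.

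The map $\bar n\mapsto\kappa(\bar n)M$ identifies $\bar N_\alpha$ with a submanifold of $K/M$, whose tangent space at $eM$ is $\k_\alpha\oplus\k_{2\alpha}$. Let $d_\alpha$ be the density of $\mu_\alpha$ at $eM$ with respect to the Riemannian volume of this submanifold.

\begin{lemma}\label{volume}
For $Y\in\ch$, we have $\vol(K_Y/M)^{-1}=\prod_{\alpha\in\Sigma_0^+,\ \alpha(Y)=0}d_\alpha$.
\end{lemma}

\begin{proof}
Let $Y=0$. The map $\Phi$ of Proposition \ref{factor} is injective and preserves the probability measures. Its differential at the origin is an isometry, since the $\k_\beta$ are mutually orthogonal. Comparing the densities at the origin gives the formula.

For general $Y$, apply this argument to the semisimple subgroup generated by the root spaces with $\beta(Y)=0$. Its flag manifold is $K_Y/M$. Its measures $\mu_\alpha$ are the same as those of $G$, because $\sum_{\beta(Y)>0}k_\beta\beta$ is orthogonal to the roots vanishing on $Y$.
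\end{proof}

\begin{theorem}\label{rays}
For every $G$ as above and all $\lambda,X\in\ch$, regular or singular,
\[
\lim_{t\to\infty}\RR(\lambda,tX)=\lim_{t\to0^+}\RR(\lambda,tX)=1 .
\]
\end{theorem}

\begin{proof}
The limit at $0$ is clear. At infinity we use Laplace's method, with the phase $f(k)=\langle\lambda,\Ad(k)X\rangle$ studied in \cite{DKV}. Let $\M=\{\alpha\in\Sigma_0^+:u_\alpha>0\}$ and, for $\alpha\in\M$,
\[
J_\alpha(t)=\prod_{\beta\in[\alpha]}\Big(\frac{2\pi}{t\,\beta(\lambda)\,\beta(X)}\Big)^{k_\beta}.
\]

At a critical point of $f$, the element $\Ad(k)X$ commutes with $\lambda$, so it is $K_\lambda$-conjugate to a point of $W\cdot X$. By Lemma \ref{KM}, the maximum of $f$ is $\langle\lambda,X\rangle$, and it is attained exactly on $K_\lambda K_X$. This set is an orbit of $K_\lambda\times K_X$, which acts by isometries preserving $f$. For $T=\sum T_\beta$ with $T_\beta\in\k_\beta$, we have
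\begin{equation}\label{hess}
f(e^T)=\langle\lambda,X\rangle-\tfrac12\sum_{\beta>0}\beta(\lambda)\,\beta(X)\,|T_\beta|^2+O(|T|^3).
\end{equation}
The Hessian is thus nondegenerate on the normal space $\bigoplus_{\alpha\in\M}(\k_\alpha\oplus\k_{2\alpha})$, and
\[
e^{-t\langle\lambda,X\rangle}\,\psi_\lambda(tX)\sim\frac{\vol(K_\lambda K_X)}{\vol K}\prod_{\alpha\in\M}J_\alpha(t).
\]
The Lie algebras of $K_\lambda$ and $K_X$ are orthogonal modulo their intersection. Together with Lemma \ref{volume}, this gives
\[
\frac{\vol(K_\lambda K_X)}{\vol K}=\frac{\vol K_\lambda\,\vol K_X}{\vol K\,\vol K_{\lambda+X}}=\prod_{\alpha\in\M}d_\alpha .
\]

Now fix $\alpha\in\M$. On $\bar N_\alpha$ we have $u_\alpha(1-v)=\langle\lambda,X\rangle-f\circ\kappa$, by Lemma \ref{rankone}(ii). So the Hessian of $u_\alpha\log v$ at the origin is also given by \eqref{hess}. Outside any neighborhood of the origin, $v$ stays away from $1$. Laplace's method yields
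\[
\ell_\alpha(tu_\alpha)\sim\int v^{tu_\alpha}\,d\mu_\alpha\sim d_\alpha\,J_\alpha(t).
\]
For $\alpha\notin\M$ we have $\ell_\alpha(tu_\alpha)=1$, and the theorem follows.
\end{proof}

\begin{remark}
In the complex case, including type $E$, Theorem \ref{rays} reads
\[
\psi_\lambda(tX)\sim e^{t\langle\lambda,X\rangle}\prod_{\alpha\in\M}\frac{\alpha(\rho)}{2t\,\alpha(\lambda)\,\alpha(X)}.
\]
This agrees with \cite[Theorem 4.5]{GS1}, once the factor $2^{-\gamma}\prod_{\alpha>0}\alpha(\rho)$ of the alternating sum formula is restored in the constant given there.
\end{remark}

\section{Dependence on the rank in the complex case}\label{upper}

From now on $G$ is complex. Put $\delta=\rho/2$ and
\[
\Delta(\lambda,X)=\sum_{w\in W}\epsilon(w)\,e^{\langle\lambda,w\cdot X-X\rangle}.
\]
Harish-Chandra's alternating sum formula \cite[Chap.~II, Theorem 5.35]{H2} can be written as
\begin{equation}\label{HC}
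\Delta(\lambda,X)=\RR(\lambda,X)\prod_{\alpha>0}\frac{u_\alpha}{u_\alpha+h_\alpha}.
\end{equation}
Combined with the Weyl denominator formula, it gives
\begin{equation}\label{denom}
\psi_\delta(X)=\prod_{\alpha>0}\frac{\sinh(\alpha(X)/2)}{\alpha(X)/2}.
\end{equation}

\subsection{The upper bound}

We use the Poincar\'e--Birkhoff--Witt degeneration studied by Feigin, Fourier and Littelmann \cite{FFL}. Let $V_\lambda$ be the irreducible module with highest weight $\lambda$ and highest vector $v_\lambda$, and let $\bar\n$ be the sum of the negative root spaces. For a subalgebra $\mathfrak q\subset\bar\n$ spanned by root vectors, put
\[
Z_\lambda(\mathfrak q;X)=\sum_\nu\dim\,(U(\mathfrak q)v_\lambda)_\nu\ e^{\langle\nu-\lambda,X\rangle}.
\]
The Weyl character formula states that $\Delta(\lambda+\delta,X)=Z_\lambda(\bar\n;X)\prod_{\alpha>0}(1-e^{-\alpha(X)})$. Hence, for $X\in\a^+$,
\begin{equation}\label{limit}
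\Delta(\lambda,X)=\lim_{L\to\infty}Z_{L\lambda}(\bar\n;X/L)\prod_{\alpha>0}\frac{\alpha(X)}L .
\end{equation}

\begin{lemma}\label{pbw}
If $\bar\n$ is the direct sum, as a vector space, of subalgebras $\mathfrak q_i$ spanned by root vectors, then $Z_\lambda(\bar\n;X)\le\prod_iZ_\lambda(\mathfrak q_i;X)$.
\end{lemma}

\begin{proof}
Let $I_{\mathfrak q}\subset S(\mathfrak q)$ be the graded ideal associated with the annihilator of $v_\lambda$ in $U(\mathfrak q)$. The character of $S(\mathfrak q)/I_{\mathfrak q}$ is $Z_\lambda(\mathfrak q;\cdot)$. Since $I_{\mathfrak q_i}\subset I_{\bar\n}$, the algebra $S(\bar\n)/I_{\bar\n}$ is a quotient of $\bigotimes_iS(\mathfrak q_i)/I_{\mathfrak q_i}$, compatibly with weights.
\end{proof}

\begin{lemma}\label{simplex}
Let $\lambda$ be regular, dominant and integral, and let $b_\alpha=\lambda(\alpha^\vee)$. Put $E=\gamma$ in type $A$, and $E=5\gamma/2$ in types $C$ and $D$. Then, for $X\in\a^+$,
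\[
Z_\lambda(\bar\n;X)\le\sum_te^{-\sum_\alpha t_\alpha\alpha(X)},
\]
where the sum is over $t\in\N^{\Sigma^+}$ with $\sum_\alpha h_\alpha t_\alpha/b_\alpha\le E$. In type $C_n$, this remains true if each $h_\alpha$ is replaced by its value for the proportional root of $B_n$.
\end{lemma}

\begin{proof}
\emph{Type $A$.} Identify the positive roots with intervals $I$ of simple roots. If $\lambda=\sum_ln_l\,\omega_l$, then $h_I=|I|$ and $b_I=\sum_{l\in I}n_l$. By \cite[Theorem B, Remark 3.6, Proposition 3.7]{FFL}, $Z_\lambda(\bar\n;X)$ equals the sum of $e^{-\sum t_\alpha\alpha(X)}$ over a set of vectors $t$ with the following property. Each $t$ is a sum containing, for every $l$, $n_l$ indicator vectors of (possibly empty) families $I_p=[i_p,j_p]$ with
\[
i_1<i_2<\dots\le l\le\dots<j_2<j_1 .
\]
For such a family, consider the subintervals of $I_p$ which contain $l$ and have the same left end or the same right end as $I_p$. There are $|I_p|$ of them, and each satisfies $b_I\le b_{I_p}$. Different values of $p$ give disjoint collections. Thus $\sum_p|I_p|/b_{I_p}\le\sum_{I\ni l}1/b_I$, and
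\[
\sum_I\frac{h_It_I}{b_I}\le\sum_ln_l\sum_{I\ni l}\frac1{b_I}=\gamma .
\]

\emph{Types $C_n$ and $D_n$.} Use the standard coordinates. In type $D_n$, the diagram automorphism lets us assume $\lambda_n\ge0$. Apply Lemma \ref{pbw}, with $\mathfrak q_0$ corresponding to the roots $e_i-e_j$, and $\mathfrak q_i$ to the roots $e_i+e_j$ with $j\ge i$ (with $j>i$ in type $D_n$). By type $A$, the contribution of $\mathfrak q_0$ to $\sum h_\alpha t_\alpha/b_\alpha$ is at most $n(n-1)/2\le\gamma/2$.

For $i\ge1$, the algebra $\mathfrak q_i$ is abelian, and $U(\mathfrak q_i)v_\lambda$ is spanned by monomials in its root vectors applied to $v_\lambda$. These lie in the irreducible module of highest weight $(\lambda_i,\dots,\lambda_n)$ for the subsystem on the coordinates $i,\dots,n$. The weights of that module have $i$-th coordinate at least $-\lambda_i$. So a monomial which does not kill $v_\lambda$ has degree at most $2\lambda_i$. As $b_\alpha\ge\lambda_i$ for the roots of $\mathfrak q_i$, its contribution is at most $2\max h_\alpha$.

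This maximum is at most $2(n-i)+1$ for the heights of $B_n$ or $C_n$, and at most $2(n-i)-1$ for $D_n$, where $i<n$. Summing over $i$ gives $2n^2$ and $2(n-1)^2$ respectively. Both are at most $2\gamma$.
\end{proof}

\begin{theorem}\label{two}
For every complex semisimple group,
\[
(5/4)^{\gamma/2}\ \le\ \sup_{\lambda,X\in\ch}\RR(\lambda,X)\ \le\ 13^\gamma .
\]
In type $A$, the number $13$ can be replaced by $e$.
\end{theorem}

\begin{proof}
We may assume that $\Sigma$ is irreducible. For the upper bound, continuity and the identity $\RR(c\lambda,X)=\RR(\lambda,cX)$ let us take $\lambda$ regular and integral, and $X\in\a^+$.

In the classical types, Lemma \ref{simplex} gives
\[
Z_\lambda(\bar\n;X)\le e^E\prod_{\alpha>0}\big(1-e^{-\alpha(X)-h_\alpha/b_\alpha}\big)^{-1}.
\]
By \eqref{limit}, $\Delta\le e^E\prod u_\alpha/(u_\alpha+h_\alpha)$. So $\RR\le e^E$ by \eqref{HC}, and $e^{5/2}<13$. This covers $B_n$, since $\Delta$ and the $u_\alpha$ are the same for $B_n$ and $C_n$.

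In the exceptional types, apply Lemma \ref{pbw} to the root lines. By \eqref{limit}, $\Delta\le\prod(1-e^{-u_\alpha})$; the type $A$ form of this step is the inequality proposed in \cite{Le}. Hence $\RR\le\prod(1+h_\alpha)$. For $G_2,F_4,E_6,E_7,E_8$, the mean of the $h_\alpha$ is $\frac{16}6,\frac{110}{24},\frac{156}{36},\frac{399}{63},\frac{1240}{120}$ respectively. The arithmetic-geometric mean inequality gives $\RR\le12^\gamma$.

For the lower bound, \eqref{denom} gives $\RR(\delta,X)=\prod_{\alpha>0}g(\alpha(X))$, where $g(s)=(1+s)(1-e^{-s})/s$. We have $g(0)=1$ and $g(1),g(2)>5/4$. It suffices to find $X$ such that all $\alpha(X)$, $\alpha>0$, lie in $\{0,1,2\}$ and at least half are nonzero. Take a middle fundamental coweight in type $A$, and $(1,\dots,1)$ in types $B$, $C$, $D$. In type $E_8$, take the fundamental coweight with centralizer $D_7$. In the other types, take the coroot of the highest root.
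\end{proof}

\subsection{An obstruction for all product formulas}

One might hope to remove the exponential factor by choosing better functions than the $\ell_\alpha$. This is impossible, even with functions that depend on the rank, on the root, and on $\alpha(\lambda)$ and $\alpha(X)$ separately.

In this subsection we use the trace form on Hermitian matrices. Adding scalar matrices to $\lambda$ and $X$ changes neither the values of the roots nor $e^{-\langle\lambda,X\rangle}\psi_\lambda(X)$.

\begin{lemma}\label{proj}
Let $\Pi$ be a uniformly distributed orthogonal projection of rank $r$ in $\C^n$, and let $P$ be a fixed one of rank $p$. Then $\Lambda(n,p)=\log\E\,e^{-r\tr(\Pi P)}$ satisfies
\[
0\le\Lambda(n,p)+r^2p/n\le r^2/24 .
\]
\end{lemma}

\begin{proof}
We may take $P$ diagonal. The middle term is $\log\psi_\nu(-P)$, where $\nu=r(P_1-\frac rnI)$ and $P_1$ projects on the first $r$ coordinates. It is nonnegative by Jensen's inequality.

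The vector $\nu$ is the average of $\frac{2r}n\delta$ over the permutations preserving $\{1,\dots,r\}$. Since $\psi_\nu$ is convex and $W$-invariant in $\nu$, formula \eqref{denom} gives
\[
\psi_\nu(-P)\le\Big(\frac{\sinh(r/n)}{r/n}\Big)^{p(n-p)}\le\exp\frac{p(n-p)\,r^2}{6n^2}\le e^{r^2/24}.\qedhere
\]
\end{proof}

\begin{theorem}\label{nogo}
Let $G={\bf SL}(n,\C)$ with $n\ge3$, and let $F_\alpha:[0,\infty)^2\to(0,\infty)$, $\alpha>0$, be arbitrary functions. Suppose that, for all $\lambda,X\in\ch$,
\[
0<c_1\le\frac{\psi_\lambda(X)}{e^{\langle\lambda,X\rangle}\prod_{\alpha>0}F_\alpha(\alpha(\lambda),\alpha(X))}\le c_2 .
\]
Then $c_2/c_1\ge\exp\big(\lfloor n/3\rfloor^2/48\big)$.
\end{theorem}

\begin{proof}
Let $r=\lfloor n/3\rfloor$, and let $P_1,P_2,P_3$ project on consecutive blocks of $r$, $r$ and $n-2r$ coordinates. For $L>1$, consider the eight pairs
\[
\lambda=aP_1,\qquad X=-bP_2-cP_3,\qquad a\in\{0,r\},\ b\in\{0,1\},\ c\in\{1,L\}.
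\]
They lie in $\ch$ and satisfy $\langle\lambda,X\rangle=0$. Put
\[
\Theta(a,b,c)=\log\psi_\lambda(X)=\log\E\,e^{-ab\tr(\Pi P_2)-ac\tr(\Pi P_3)}.
\]

For each root, the pair $(\alpha(\lambda),\alpha(X))$ is one of $(0,0)$, $(a,b)$, $(a,c)$, $(0,c-b)$. It is thus independent of at least one of the three variables. Hence the mixed third difference of $\sum_\alpha\log F_\alpha$ in $a,b,c$ vanishes. As $\Theta(0,b,c)=0$, the hypothesis implies
\[
\Theta(r,1,1)-\Theta(r,0,1)-\big[\Theta(r,1,L)-\Theta(r,0,L)\big]\le4\log(c_2/c_1).
\]

We have $\Theta(r,1,1)=\Lambda(n,n-r)$ and $\Theta(r,0,1)=\Lambda(n,n-2r)$. The bracket is the logarithm of the mean of $e^{-r\tr(\Pi P_2)}$ under the law with density proportional to $e^{-rL\tr(\Pi P_3)}$. This law is ${\bf U}(2r)$-invariant, and as $L\to\infty$ it concentrates on the projections with range in $\C^{2r}$. It therefore converges to the uniform law on these projections, and the bracket tends to $\Lambda(2r,r)$. By Lemma \ref{proj},
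\[
4\log(c_2/c_1)\ge r^2\Big(-\frac{n-r}n+\frac{n-2r}n+\frac12-\frac1{12}\Big)\ge\frac{r^2}{12}.\qedhere
\]
\end{proof}

\begin{remark}
By Theorems \ref{main}, \ref{two} and \ref{nogo}, the infimum of $\log(c_2/c_1)$ over all product formulas for ${\bf SL}(n,\C)$ lies between $\lfloor n/3\rfloor^2/48$ and $n(n-1)/2$.
\end{remark}

\section{Applications to the kernels and to the Dyson Brownian Motion}\label{appl}

The group $G$ is still complex. Let $d=\dim\a$, let $\pi(X)=\prod_{\alpha>0}\alpha(X)$, and let $p_t(X,Y)=(4\pi t)^{-d/2}e^{-|X-Y|^2/4t}$. To a Euclidean kernel $\mathcal K$, the method of \cite[Theorem 2.2]{GS1} associates
\[
\mathcal K^W(X,Y)=\frac1{|W|\,\pi(X)\,\pi(Y)}\sum_{w\in W}\epsilon(w)\,\mathcal K(X,w\cdot Y),
\]
extended by continuity to the walls. The heat kernel of the flat space is $p_t^W$. The transition density of the Dyson Brownian Motion is $p^D_t(X,Y)=|W|\,\pi(Y)^2\,p_t^W(X,Y)$.

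\begin{cor}\label{heat}
For $X,Y\in\ch$ and $t>0$,
\[
1\le\frac{|W|\,p_t^W(X,Y)}{p_t(X,Y)}\prod_{\alpha>0}\big(\alpha(X)\,\alpha(Y)+t\,\alpha(\rho)\big)\le13^\gamma .
\]
For fixed $X$ and $Y$, the middle term tends to $1$ both as $t\to0^+$ and as $t\to\infty$. In particular,
\[
p_t^D(X,Y)\ge p_t(X,Y)\prod_{\alpha>0}\frac{\alpha(Y)^2}{\alpha(X)\,\alpha(Y)+t\,\alpha(\rho)} .
\]
\end{cor}

\begin{proof}
By \eqref{HC}, the middle term equals $\RR(Y,X/2t)$. Apply Theorems \ref{main}, \ref{rays} and \ref{two}.
\end{proof}

For $a>0$, let $\mathcal K_a(X,Y)=|X-Y|^{-2a}$, and let $w_d$ be the area of the unit sphere of $\a$. The Poisson kernel of the unit ball is $w_d^{-1}(1-|X|^2)\,\mathcal K^W_{d/2}$. For $d\ge3$, the Newton kernel is $((2-d)w_d)^{-1}\mathcal K^W_{d/2-1}$. Two-sided estimates of these kernels, with unspecified constants, were proved in \cite{GLS}.

\begin{cor}\label{riesz}
For $a>0$ and distinct $X,Y\in\ch$, we have $L_a\le\mathcal K_a^W\le13^\gamma L_a$, where
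\[
L_a(X,Y)=\frac1{|W|\,\Gamma(a)}\int_0^\infty\frac{s^{a-1}\,e^{-s|X-Y|^2}\,ds}{\prod_{\alpha>0}\big(\alpha(X)\,\alpha(Y)+\alpha(\rho)/4s\big)} .
\]
\end{cor}

\begin{proof}
Write $\mathcal K_a(X,Y)=\Gamma(a)^{-1}\int_0^\infty s^{a-1}e^{-s|X-Y|^2}ds$ and use Corollary \ref{heat} with $t=1/4s$.
\end{proof}

\begin{remark}
Suppose that $\gamma'$ positive roots vanish on $Y$. Rescaling $s$ by $|X-Y|^2$ and using dominated convergence, we find that, as $X\to Y$ in $\ch$,
\[
L_a(X,Y)\sim\frac{4^{\gamma'}\,(a)_{\gamma'}\,|X-Y|^{-2a-2\gamma'}}{|W|\,\prod_{\alpha>0,\ \alpha(Y)=0}\alpha(\rho)\,\prod_{\alpha(Y)>0}\alpha(Y)^2}.
\]
These are the asymptotics of \cite[Theorems 3.11 and 3.13]{GS1} for the Poisson kernel and, when $d\ge3$, for the Newton kernel. For these two kernels, the lower bound of Corollary \ref{riesz} is therefore asymptotically attained at every pole, regular or singular.
\end{remark}

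\appendix
\section{The Killing-max property}

The following property was checked in \cite{GS1} type by type, except for type $E$. It follows in all types from a standard length argument, which we include for completeness. We write $W_Y$ for the stabilizer of $Y$ in $W$.

\begin{lemma}\label{KM}
For $\lambda,X\in\ch$ and $w\in W$, we have $\langle\lambda,w\cdot X\rangle\le\langle\lambda,X\rangle$, with equality if and only if $w\in W_\lambda W_X$.
\end{lemma}

\begin{proof}
Equality clearly holds on $W_\lambda W_X$. For the rest, use induction on the length of $w$. Write $w=\sigma_\alpha w'$ with $\alpha$ simple and $w'$ shorter, so that $\beta=w'^{-1}\alpha>0$. Then
\[
\langle\lambda,w\cdot X\rangle=\langle\lambda,w'\cdot X\rangle-\lambda(\alpha^\vee)\,\beta(X)\le\langle\lambda,X\rangle .
\]
Equality forces $w'\in W_\lambda W_X$, and also $\sigma_\alpha\in W_\lambda$ or $\sigma_\beta\in W_X$. Since $w=\sigma_\alpha w'=w'\sigma_\beta$, we get $w\in W_\lambda W_X$.
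\end{proof}

\end{document}
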